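# What Switching Gains: The Exact Range of Codewise Hilberg Exponents at Zero Entropy Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The switch distribution entered the study of Hilberg's conjecture because it avoids the catch-up phenomenon of Bayesian mixtures of Markov chains. We ask how much switching can change the measured exponent. We answer this for stationary sources over a finite alphabet with zero entropy rate, the case of Hilberg's original hypothesis. Let $\beta,\lambda,\gamma,\rho$ be the upper exponents of expected mutual information for, respectively, the source, the LZ77 code with an unbounded window, the plain or preadapted switch distribution, and the mixture without switching. The quadruples attained by aperiodic ergodic sources of zero entropy rate are exactly those with $0\le\beta\le\lambda$ and $\max\{\lambda,1/2\}\le\gamma\le\rho\le(1+\lambda)/2$. On these sources, switching can therefore save a power of the block length, but it never improves the LZ77 exponent and never yields an exponent below $1/2$. Without ergodicity, we find the exact range of $(\gamma,\rho)$. Its upper boundary consists of three segments and starts at $(0,1/3)$.

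## 1 Introduction

Hilberg [1] suggested that the entropy of $n$ letters of text grows like $n^\beta$ with $\beta\approx1/2$. In this original form, the hypothesis says both that the entropy rate vanishes and that the mutual information between adjacent blocks obeys a power law. To bound $\beta$ from above, Dębowski [2] built two universal codes, the plain and the preadapted switch distributions. They adapt a construction of van Erven, Grünwald and de Rooij [3], see also [4]. An ordinary mixture of Markov models, such as Ryabko's [5], in effect commits to one order for the whole text. A switch distribution may raise the order as it reads.

On an English novel, the plain switch distribution gave the exponent $0.83$, against $0.89$ for a Lempel-Ziv code [2]. The compression rates were fitted by power laws tending to zero, and the closeness of the two exponents was reported as a surprise. This raises three questions. Can switching lower the exponent of a mixture, and by how much? Can it improve on the Lempel-Ziv code? How close to $\beta$ can it come? We answer them for sources of zero entropy rate.

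Let $Q$ be a stationary distribution of a process $(X_i)_{i\in\mathbb Z}$ over an alphabet of size $D\ge2$. Logarithms are binary. For a distribution $P$ we put $H^P(x)=-\log P(x)$, and for a code $P$ the same symbol denotes the code length. The pointwise mutual information is $I^P(u;v)=H^P(u)+H^P(v)-H^P(uv)$. Following [6], [7], we measure power-law growth by
$$\operatorname{hilb} f(n)=\limsup_{n\to\infty}\frac{\log\max\{f(n),1\}}{\log n}.$$

Suppose that $\mathcal H(n)=\mathbf E_QH^P(X_1^n)$ is $o(n)$. At zero entropy rate this holds for $P=Q$ and for every weakly universal $P$. Then, as in [7],
$$\operatorname{hilb}\mathbf E_QI^P(X_1^n;X_{n+1}^{2n})=\operatorname{hilb}\mathcal H(n). \tag{1}$$
Indeed, the expected information equals $\mathcal I(n)=2\mathcal H(n)-\mathcal H(2n)$, and $\mathcal H(n)=\sum_{j\ge0}2^{-j-1}\mathcal I(2^jn)$.

We take the right-hand side of (1) as the definition of the exponent of $P$. We denote it by $\beta$ for the source $Q$, by $\lambda$ for the LZ77 code $Z$ [8] with an unbounded window, by $\gamma$ for the switch distribution $S$, and by $\rho$ for the mixture $R$.

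Our main result, Theorem 3, states that the quadruples attained by aperiodic ergodic sources of zero entropy rate are exactly those satisfying
$$0\le\beta\le\lambda,\qquad \max\{\lambda,\tfrac12\}\le\gamma\le\rho\le\frac{1+\lambda}{2}. \tag{2}$$
For instance, one such source has $\gamma=1/2$ and $\rho=3/4$. The gain persists when the mixture uses the same smoothing as the switch distribution, so it is due to switching. On the other hand, for this class of sources the bound $\beta\le\gamma$ is never sharper than $\beta\le\lambda$, and it cannot be tight if $\beta<1/2$. Every Sturmian source has $\beta=0$ and yet gives exactly Hilberg's value $\gamma=1/2$.

The setting of [2] also admits nonergodic sources. Theorem 4 states that the pairs attained by stationary sources of zero entropy rate are exactly those with $0\le\gamma\le1$ and $\gamma\le\rho\le\varphi(\gamma)$, where
$$\varphi(\gamma)=\begin{cases}(1+2\gamma)/3,&0\le\gamma\le1/4,\\ \gamma+1/4,&1/4\le\gamma\le1/2,\\ (1+\gamma)/2,&1/2\le\gamma\le1.\end{cases} \tag{3}$$

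Several earlier results are related. In the nonparametric problems of [3], switching removes a logarithmic factor from the cumulative risk of Bayesian model averaging. We know of no earlier proof that switching between Markov orders can save a power of $n$ on a stationary source, or of a sharp limit on this saving.

The description of the mixture's code length by empirical entropy and vocabulary size is standard, see [7], and our bound on the sum of empirical entropies is a variant of one in [9]. The link between LZ77 and the numbers of distinct substrings is due to Raskhodnikova, Ron, Rubinfeld and Smith [10]. Lempel-Ziv codes were compared with empirical entropy on low-entropy strings in [11], and with an unbounded-order context model on a particular sequence in [12]. The threshold $1/2$ is an analogue of the Morse-Hedlund theorem [13]. A square-root cost of locating long gaps is also known from the coding of renewal processes [14], [15]. Our ergodic examples are Toeplitz sequences [16].

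We do not settle the case of a positive entropy rate. Our inequalities for strings remain true there, but their logarithmic factors swamp the redundancy. Moreover, our exponents are upper limits, and the constructions certify them along sparse sequences of lengths. Being asymptotic, the results do not dispute the finite measurements of [2].

Section 2 compares the three codes on individual strings. Section 3 establishes the threshold $1/2$. Section 4 constructs extremal periodic patterns, and Section 5 uses them to determine the two ranges.

## 2 The switch distribution and the mixture

Consider a string $x=x_1^n$, a time $t\le n$ and an order $k\ge0$. Let $b_k(t)$ be the number of $s$ such that $k<s<t$ and $x_{s-k}^{s-1}=x_{t-k}^{t-1}$. Let $a_k(t)$ be the number of these $s$ with $x_s=x_t$. Both counts are nonincreasing in $k$.

**Definition 1 (switch distribution [2]).** Put $B_{-1}(t)=1/D$ and
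$$B_k(t)=\frac{a_k(t)+B_{k-1}(t)}{b_k(t)+1}.$$
Fix $\alpha>1$. Draw a path of orders with $k_0=-1$ and independent steps, where $k_t=k_{t-1}$ with probability $\exp(-t^{-\alpha})$ and $k_t=k_{t-1}+1$ otherwise. The plain switch distribution $S(x)$ is the average of $\prod_{t=1}^nB_{k_t}(t)$ over the paths. The preadapted one is defined likewise, with the counts taken in $yx$, where $y$ is a fixed training text.

**Definition 2 (mixture).** Let weights $\omega_k$ sum to one and satisfy $-\log\omega_k=O(\log(k+2))$. Put
$$R(x)=\sum_{k\ge0}\omega_kD^{-\min\{k,n\}}\prod_{t=k+1}^nR_k(t).$$
Here either $R_k(t)=\frac{a_k(t)+\eta}{b_k(t)+D\eta}$ with a fixed $\eta\in\{\frac12,1\}$, or $R_k(t)=B_k(t)$.

*Remark 1:* The first choice of $R_k$ gives Ryabko's R measure. The second keeps the smoothing of $S$ and removes the switching. All results hold for every variant of $S$ and $R$.

*Remark 2:* We write $f\preceq g$ if $f\le C(g+1)\log^Cn$ for all strings of length $n\ge2$. Constants may depend on $D$, $\alpha$, $y$ and the weights.

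**Definition 3 (string statistics).** Let $V_k(x)$ be the number of distinct substrings of length $k$, with $V_0=1$, and put $\Delta(x)=\max_{k\ge1}V_k(x)/k$. Let $e_k(x)$ be the least number of errors, at times $k<t\le n$, of a fixed rule predicting $x_t$ from $x_{t-k}^{t-1}$. The cost of a stage $(\sigma,\tau]$ at order $k$ is
$$F_k(\sigma,\tau)=k+1+e_k(x_1^\tau)+V_k(x_1^\tau)-V_k(x_1^\sigma).$$
Put $\Phi(x)=\min_kF_k(0,n)$. Let $\Psi(x)$ be the least total cost of a division of $(0,n]$ into at most three consecutive stages with nondecreasing orders. Thus $\Psi\le\Phi\le n+1$.

We also need three auxiliary quantities. Let $s_k(x)$ count the times with $a_k(t)=0<b_k(t)$, that is, the times when an old context receives a new follower. Put
$$U_k(x)=\sum_{j<k}s_j(x),\qquad A_k(x)=\sum_{t=1}^n\log\frac{b_k(t)+1}{a_k(t)+1}.$$

**Lemma 1.** *For every string of length $n\ge2$:*

*(i) $V_k-1\le V_{k+1}\le V_k+s_k$ and $V_k-1\le U_k\le V_k+k-1$;*

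*(ii) $s_k\le e_k\le A_k\le e_k\log n$, and both $e_k$ and $A_k$ are nonincreasing in $k$;*

*(iii) $\min\{e_k,V_k\}\le\Phi\le C\sqrt{n\Delta}\log n$ for all $k\ge1$.*

**Proof:** Claim (i) follows from $s_k=V_{k+1}(x)-V_k(x_1^{n-1})\ge0$.

The number $2^{A_k}$ is a product of multinomial coefficients, one for each context. It counts the rearrangements of symbols among positions having the same context of length $k$, so it is nonincreasing in $k$. Suppose that a context occurs $b$ times and its most frequent follower $a$ times. Then it contributes $b-a$ to $e_k$ and at most $b-a$ to $s_k$, while its coefficient lies between $2^{b-a}$ and $n^{b-a}$. Monotonicity of $e_k$ is clear. This proves (ii).

For $j\le k$ we have $F_j(0,n)\ge e_k$, and for $j>k$ we have $F_j(0,n)\ge j+V_j\ge V_k$. This gives the lower bound in (iii). Since $a_k(t)=b_{k+1}(t+1)$, telescoping yields $\sum_kA_k\le\log n!$. Hence
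$$F_k(0,n)\le(k+1)(1+\Delta)+\frac{n\log n}{k+1}.$$
It remains to take $k+1=\lceil\sqrt{n/\Delta}\,\rceil$. $\Box$

The next lemma explains the role of the stage cost. New substrings are paid for only if the order is already high when they first appear.

**Lemma 2.** *Let $-1=k_0\le k_1\le\dots\le k_n$ and $\Lambda(\sigma,\tau)=-\sum_{\sigma<t\le\tau}\log B_{k_t}(t)$.*

*(i) If $k_\tau\le k$, then $e_k(x_1^\tau)\le\Lambda(0,\tau)$.*

*(ii) If $k_t\ge k$ for all $t>\tau$, then $U_{k+1}(x)-U_{k+1}(x_1^\tau)\le\Lambda(\tau,n)$.*

*(iii) Let $\ell=\lceil\log n\rceil$ and $K=k+\ell$. If $k_t\le K$ on $(\sigma,\tau]$, with equality at all but at most $K+1$ times, then $\Lambda(\sigma,\tau)\preceq F_k(\sigma,\tau)$.*

**Proof:** Put $A_{-1}(x_1^t)=t\log D\ge A_0(x_1^t)$. Since $B_j(t)\le(a_j(t)+1)/(b_j(t)+1)$ for $j\ge0$, we have
$$A_{k_t}(x_1^t)\le A_{k_t}(x_1^{t-1})-\log B_{k_t}(t)\le A_{k_{t-1}}(x_1^{t-1})-\log B_{k_t}(t).$$
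Summation and Lemma 1(ii) give (i).

Let $d_k(t)$ count the $j\le k$ with $a_j(t)=0<b_j(t)$, so that $\sum_{t\le\tau}d_k(t)=U_{k+1}(x_1^\tau)$. At the highest level $i\le k$ with $a_i(t)\ge1$, or at $i=-1$ if there is none, we have $1/(Dn)\le B_i(t)\le1$. Every higher level divides this value by $b_j(t)+1\le n$. Therefore
$$d_k(t)\le-\log B_k(t)\le(d_k(t)+1)\log(Dn). \tag{4}$$
The left inequality proves (ii).

For (iii), call $t\in(\sigma,\tau]$ ordinary if $k_t=K$ and $a_K(t)\ge1$. At most $2K+1+V_{K+1}(x_1^\tau)-V_{K+1}(x_1^\sigma)$ times are not ordinary. By Lemma 1, this number and the sum of $d_K(t)$ over the stage are both at most
$$V_k(x_1^\tau)-V_k(x_1^\sigma)+(\ell+1)e_k(x_1^\tau)+O(K).$$
Thus (4) bounds the loss at these times as required.

At an ordinary time, $b_j(t)\ge1$ for all $j\le K$. Dropping the argument $t$, we get
$$1-B_j=\frac{b_j-a_j+1-B_{j-1}}{b_j+1}\le\log\frac{b_j+1}{a_j+1}+\frac{1-B_{j-1}}2.$$
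We iterate this for $j=K,\dots,k+1$ and sum over the ordinary times. The result is $\sum(1-B_K)\le\ell A_k(x_1^\tau)+1$. Finally, $B_K\ge1/n$ at these times, so $-\log B_K\le2(1-B_K)\log n$ by convexity. Lemma 1(ii) completes the proof. $\Box$

**Lemma 3.** *We have $H^S\preceq\Psi$ and $\Phi\preceq H^R\preceq\Phi$. Moreover, there is a constant $C$ such that $H=H^S(x)+C$ satisfies:*

*(i) $s_k(x)\le H$ and $V_k(x)\le1+kH$ for all $k$;*

*(ii) $e_k(x)\le H$ for all $k\ge H$;*

*(iii) $H\ge\min\{e_k(x_1^\tau),\,V_k(x)-V_k(x_1^\tau)-k\}$ for all $k$ and $\tau$.*

**Proof:** Consider the plain distribution first. Take the stages that realize $\Psi$. In a stage of order $k$, let the path climb by one per step until it reaches $k+\ell$. Its prior probability is at least $c\,(2n^\alpha)^{-k_n-1}$ for a constant $c>0$. Hence Lemma 2(iii) gives $H^S\preceq\Psi$.

Conversely, the prior expectation of $2^{k_n+1}$ is at most $\prod_t(1+t^{-\alpha})<\infty$. So some path has $\Lambda(0,n)\le H$ and $k_n\le H$. Lemma 2(i) gives (ii). To prove (i), let $\tau$ be the last time with $k_\tau\le k$. Then
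$$s_k(x_1^\tau)\le\Lambda(0,\tau),\qquad s_k(x)-s_k(x_1^\tau)\le\Lambda(\tau,n).$$
Adding these bounds gives $s_k\le H$, and Lemma 1(i) bounds $V_k$. For (iii), apply Lemma 2(i) if $k_\tau\le k$. Otherwise apply Lemma 2(ii) and Lemma 1(i).

For the preadapted distribution, apply the same arguments to $yx$, keeping the order $-1$ throughout $y$. This adds $|y|\log D$ to the loss. Prefixing $y$ does not decrease $s_k$, $e_k$ or $V_k$, and it increases the last two by at most $|y|$.

Now let $\Lambda_k$ be minus the logarithm of the $k$-th term of $R$, without its weight. Terms with $k>n$ coincide with the $n$-th term. For $k\le n$ we have
$$\Lambda_k\ge\max\{k,\ e_k,\ V_{k+1}-k-1\}.$$
For $R_k=B_k$ this follows from Lemma 2. For the other choice it holds because $R_k\le(a_k+1)/(b_k+1)$ always and $R_k\le1/2$ when $a_k=0$. Hence $\Phi\le4H^R+3$.

If $R_k=B_k$, Lemma 2(iii) gives $\Lambda_{k+\ell}\preceq F_k(0,n)$. Otherwise
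$$\frac1{R_k}\le\frac{b_k+1}{a_k+1}\cdot\frac{b_k+D}{b_k+1}\cdot\frac{a_k+1}{a_k+1/2}.$$
The last two factors contribute $O(\log n)$ bits per context, so $\Lambda_k\le k\log D+A_k+O(V_k\log n)$. In both cases $H^R\preceq\Phi$. $\Box$

The LZ77 code parses $x$ greedily into $\zeta$ phrases, each a new symbol or a copy of a substring that starts earlier. It spends between one and $O(\log n)$ bits on a phrase. By [10, Corollary 7],
$$\Delta\le\zeta\le4(\Delta\log n+1).$$
Thus $\Delta\preceq H^Z\preceq\Delta$.

**Theorem 1.** *For every string of length $n\ge2$,*
$$H^Z\preceq H^S\preceq H^R\preceq\sqrt{nH^Z}.$$
*Consequently, $\beta\le\lambda\le\gamma\le\rho\le(1+\lambda)/2$ for every stationary source of zero entropy rate.*

**Proof:** Lemma 3(i) gives $\Delta\preceq H^S$. Lemmas 3 and 1(iii) give $H^S\preceq\Psi\le\Phi\preceq H^R\preceq\Phi\preceq\sqrt{n\Delta}$. Take expectations and use Jensen's inequality. The bound $\beta\le\lambda$ is the source coding inequality. $\Box$

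*Remark:* Let $\lambda'$ be the exponent of the LZ78 code, and let $c$ be its number of phrases. The first occurrence of a substring contains the end of a phrase, so $\Delta\le c$. All phrases but the last are distinct, so $c\le1+n/k+k^2\Delta$ for every $k$, as in [17]. Hence $\lambda\le\lambda'\le(2+\lambda)/3$, and
$$(1-\gamma)/3\le1-\lambda'\le2(1-\gamma).$$
At zero entropy rate, the exponent of either Lempel-Ziv code is thus close to one exactly when that of the switch distribution is.

## 3 The threshold $1/2$

The switch distribution can achieve an exponent below $1/2$ only on mixtures of periodic sequences. We need this fact in a quantitative form.

**Theorem 2.** *Let $Q$ be stationary and $\mathbf E_QH^S(X_1^n)=O(n^\theta)$, where $0\le\theta<1/2$. Then $X_1^\infty$ is almost surely periodic, and its least period $T$ satisfies*
$$Q(T>N)=O(N^{\theta-1/2}).$$

**Proof:** Let $T_k(t)$ be the least $d\ge1$ such that $X_{t+d}^{t+d+k-1}=X_t^{t+k-1}$, or infinity if there is none. It is nondecreasing in $k$. Call $t$ $K$-bad if $T_K(t)>K^2$ or $T_{2K}(t)>T_K(t)$. We count the $K$-bad times in $[1,K^2]$ using the string $x=X_1^{3K^2}$.

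Each substring of length $K$ accounts for at most one time with $T_K(t)>K^2$. At any other bad time, there is $k\in[K,2K)$ with $T_K(t)=T_k(t)<T_{k+1}(t)$. Then two consecutive occurrences in $x$ of a context of length $k$ have different followers. Any rule errs at one of them, and each error serves at most two such pairs. So there are at most $V_K(x)+2Ke_K(x)$ bad times.

Let $H$ be as in Lemma 3. If $H\le K$, the count is at most $1+3KH$ by that lemma. If $H>K$, the same bound is trivial. By stationarity,
$$Q(1\text{ is }K\text{-bad})\le\frac{1+3K\,\mathbf E_QH}{K^2}=O(K^{2\theta-1}).$$
Sum this over $K=K_0,2K_0,4K_0,\dots$ With probability $1-O(K_0^{2\theta-1})$, we get $T_k(1)=T_{K_0}(1)\le K_0^2$ for all $k\ge K_0$. This means that $X_1^\infty$ has a period at most $K_0^2$. $\Box$

*Remark:* We call an ergodic source aperiodic if it is not concentrated on periodic sequences. Suppose that the sequences of such a source have $O(k)$ substrings of length $k$, as the Sturmian and Thue-Morse sequences do. Then $\Delta=O(1)$, and Theorems 1 and 2 give $\beta=\lambda=0$ and $\gamma=\rho=1/2$.

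## 4 The periodic patterns

A *pattern* is a binary string $G$ that begins with $110$, ends with $00$, and has no other adjacent ones. Its *density* is the number of its ones plus one, divided by $|G|$. A *window* $W$ is the substring of length $n$ of $GGG\dots$ that starts at a uniformly random position of the first period.

We write $\langle g\rangle=10^g$ and call this string a *gap* of length $g$. In this section $N$ is a large parameter, and $\tilde O$ hides powers of $\log N$, uniformly in $n$. Recall that a cyclic de Bruijn word of length $2^p$ contains each binary string of length $p$ exactly once.

Given integers $z=2^p$ and $g$, put
$$m=8p,\qquad K_1=mg,\qquad K_2=4K_1.$$
From blocks $f_1,\dots,f_M$, where $M\in\{z,2z,4z\}$, and a cyclic de Bruijn word $\chi$ of length $M$, we form
$$G=1\,f_1\langle K_2+\chi_1\rangle\,f_2\langle K_2+\chi_2\rangle\cdots f_M\langle K_2+\chi_M\rangle.$$
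The displayed gaps are called *separators*. A block with the following separator is a *unit*, and the initial $1$ is counted in the first unit. The $z$ *labels* are the blocks $\langle3g+i_1\rangle\cdots\langle3g+i_p\rangle$, where $i_1^p\in\{0,1\}^p$.

**Definition 4 (block patterns).** For the *dictionary pattern*, let $N$ be a power of $4$ and $z=g=\sqrt N$. Its blocks are the $z$ labels.

For the other two patterns, fix $\kappa\in(0,1)$ and take $z\in[N^\kappa,2N^\kappa)$ and $g=\lceil N^{(1-\kappa)/2}\rceil$. The blocks of the *forcing pattern* are $z$ copies of $\langle K_1+1\rangle^g$, followed by the labels. For the *catch-up pattern*, put
$$u=\langle g+1\rangle\langle g+2\rangle\cdots\langle g+m\rangle,\qquad v=u\langle g+m+1\rangle.$$
Its blocks are $z$ copies of $u^g$, the labels, $z$ copies of $v^g$, and the labels again.

*Remark:* In the catch-up pattern, a low order predicts either $u^g$ or $v^g$ well, but predicting both needs a high order. At that order the labels create a large vocabulary. However, any window that shows both kinds of blocks shows all the labels in between. The switch distribution can read the labels cheaply and raise the order afterwards.

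**Lemma 4.** *For large $N$, the three patterns have density $O(1/g)$ and length $N\le|G|=\tilde O(N)$. Moreover:*

*(i) For the dictionary pattern, $\Psi(W)=\tilde O(\min\{n,N\}^{1/2})$ and $\Phi(W)=\tilde O(\min\{1+n/g,N\})$. If $n=2g|G|$, then $\Phi(W)\ge N/8$.*

*(ii) For the other two patterns, $\mathbf E\Delta(W)=\tilde O(n^\kappa)$.*

*(iii) For the forcing pattern with $n=|G|$ and $k=K_1$, with probability $1-o(1)$ there is $\tau$ such that*
$$\min\{e_k(W_1^\tau),\,V_k(W)-V_k(W_1^\tau)-k\}\ge N^{(1+\kappa)/2}/p.$$

*(iv) For the catch-up pattern, $\mathbf E\Psi(W)=\tilde O(\sqrt n+n^\kappa)$. If $\kappa=1/2$, then also $\Psi(W)=\tilde O(\sqrt N)$. For $n=2|G|$ and $k=K_1$,*
$$\min\{e_k(W),V_k(W)\}\ge N^{(1+\kappa)/2}/2.$$

**Proof:** The bounds on the density and length are immediate. We start with three facts common to all the patterns.

(a) All gaps have length at least $g$. Hence $F_0(0,n)=O(1+n/g)$.

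(b) Let $K_3$ be $p+4$ times the largest length of a unit. Then $K_2\le K_3\le|G|$. A context of length $K_3$ shows $p+2$ consecutive complete separators. These are longer than all other gaps, so by the de Bruijn property they determine the position in $G$. Hence $F_{K_3}(0,n)=O(|G|)$, and $F_{K_3}(2|G|,n)=K_3+1$ for $n\ge2|G|$.

(c) A label followed by $1$ has length at most $K_1/2$. Padding it with zeros on both sides gives at least $K_1/2$ substrings of length $K_1$, and different labels give different substrings. So any string containing the complete run of label units has $V_{K_1}\ge(z-1)K_1/2\ge zK_1/4$.

*Claim (i).* Here $K_3=\tilde O(g)$. The upper bounds follow from (a) and (b). For $\Psi$ and $n\ge2|G|$, use order $0$ until time $2|G|$ and order $K_3$ afterwards.

For the lower bound, cut $W$ into $g$ pieces of length $2|G|$. If $k>K_1$, then $k+V_k(W)\ge V_{K_1}(W)\ge N$. If $k\le K_1$, then Lemma 1 and (c) show that each piece satisfies $V_k+K_1e_k\ge zK_1/4$. Either some piece has $V_k\ge zK_1/8\ge N$, or every piece has $e_k\ge z/8$. In the latter case $e_k(W)\ge N/8$.

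*Claim (ii).* Let $J$ be the number of units met by $W$. Then $\mathbf EJ=O(1+n/g^2)$. Each block is a power of a string with $\tilde O(1)$ ones. So it has $\tilde O(k)$ distinct substrings of length $k$, and a further $O(k)$ substrings per unit meet the separator. Therefore $\Delta(W)=\tilde O(\min\{J,z\})$. We conclude by
$$\min\{n/g^2,z\}\le2N^\kappa\min\{n/N,1\}\le2n^\kappa. \tag{5}$$

*Claim (iii).* The label units occupy a fraction $O(1/g)$ of $G$. With probability $1-o(1)$, the window starts among the other units, with at least $z/p$ complete ones still ahead of the labels. Let $\tau$ be the time just before the labels begin.

In each gap $\langle K_1+1\rangle$, the context $0^{K_1}$ is followed once by $0$ and once by $1$. Hence $e_{K_1}(W_1^\tau)\ge zg/p$. Also $V_{K_1}(W_1^\tau)\le2K_1+1$, while (c) bounds $V_{K_1}(W)$ from below. This proves the claim.

*Claim (iv).* We have $K_1\le|u|<|v|\le2K_1$. The string $u10^{g+1}$ is followed by $1$ in $u^2$ and by $0$ in $v$. A window of length $2|G|$ therefore has $e_{K_1}\ge z(g-1)$. Together with (c), this gives the lower bound.

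For the upper bound, let $\tau$ be the end of the first complete run of label units in $W$, or $\tau=n$ if there is none. We use order $3g$ until $\tau$ and order $K_2$ afterwards.

The prefix $W_1^\tau$ cannot meet both a $u$-unit and a $v$-unit. Say it meets no $v$-unit; the other case is the same. A substring of $u^\infty$ of length $3g$ contains a complete gap, which fixes its position in $u$. Consider the rule that continues $u^\infty$ on these contexts and predicts $0$ on all others.

This rule predicts $1$ only after a run of between $g+1$ and $g+m+1$ zeros, so it errs at most $m+2$ times per gap. It makes no error in a $u$-block after the first $3g$ symbols. Each unit has only $\tilde O(1)$ remaining gaps. Hence $e_{3g}(W_1^\tau)=\tilde O(J)$.

Substrings of length $3g$ with two ones arise only in the $u$-units and $v$-units. By the periodicity of their blocks, $V_{3g}(W)=\tilde O(g)$. Thus $F_{3g}(0,\tau)=\tilde O(g+J)$.

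Since $K_2\ge2|v|$, the strings $u^\infty$ and $v^\infty$ have no common substring of length $K_2$. One rule of order $K_2$ can continue both, and the same count gives $e_{K_2}(W)=\tilde O(J)$. Because of the separators, a substring of length $K_2$ contains ones from at most one unit. Those coming from label units have all appeared by time $\tau$, except for $O(K_2)$ at the start of the first label. The other units give $O(K_2)$ distinct substrings in total. Thus $F_{K_2}(\tau,n)=\tilde O(g+J)$.

If $n\ge2|G|$, we may instead use these two stages on the first $2|G|$ symbols, where $J=O(z)$. We then add a third stage of order $K_3=\tilde O(g^2)$. By (b), every window has $\Psi(W)=\tilde O(z+g^2)$, which is $\tilde O(\sqrt N)$ for $\kappa=1/2$. Including (a), we obtain
$$\mathbf E\Psi(W)=\tilde O\bigl(\min\{1+n/g,\ g+n/g^2,\ z+g^2\}\bigr).$$
The first term is $O(\sqrt n)$ for $n\le g^2$, and the second is $O(\sqrt n)$ for $g^2\le n\le g^4$. For $n\ge g^4$, the minimum is at most $g^2+\min\{n/g^2,z\}$, and (5) applies. $\Box$

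One more pattern is needed to prescribe $\beta$ and $\lambda$. It repeats a short message many times before passing to the next one.

**Definition 5 (message pattern).** Let $0<\beta<\lambda<1$. Take $z=2^p\in[N^\lambda,2N^\lambda)$, $q=\lceil N^\beta\rceil$, $r=2^{N^2}$, and a cyclic de Bruijn word $\chi$ of length $z$. For each $\xi\in\{0,1\}^z$ that vanishes beyond position $q$, put
$$o_\xi=\langle1+\chi_1+2\xi_1\rangle\cdots\langle1+\chi_z+2\xi_z\rangle\langle N\rangle.$$
The pattern $G$ is the symbol $1$ followed by all the $2^q$ *pieces* $o_\xi^r$.

**Lemma 5.** *Let $\epsilon>0$ and let $N$ be large. The message pattern has density $O(N^{\lambda-1})$. The entropy of $W$ is $\tilde O(n^\beta)$, and*
$$\mathbf E\Delta(W)=O(n^\lambda),\qquad\mathbf E\Phi(W)=\tilde O(n^\lambda+n^{1/2+\epsilon}).$$
*For $n=4N$ and $k=5(p+2)$, with probability $1-o(1)$ the window has $V_k\ge z$ and takes a value of probability at most $2^{2-q}$.*

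**Proof:** We have $N\le|o_\xi|\le1.1N$. Call a window *inner* if it lies in one piece. It fails to be inner with probability at most $n/r$.

An inner window is described by the index of its first gap, the offset in that gap, and the bits $\xi_j$, $j\le q$, of the gaps that it meets. The expected length of this description is $O(\log N+\min\{q,nq/N\})=\tilde O(n^\beta)$. Other windows need $\log|G|=O(N^2)$ bits, and $N^2\min\{1,n/r\}=O(1+\log n)$. This bounds the entropy.

An inner window with $Y$ ones has $\Delta\le1+\min\{Y,z+1\}$, because a nonzero substring is determined by the location of its first one in $o_\xi$ and an offset. The expectation of this bound is $O(n^\lambda)$. For $n\le N^2$, the other windows contribute $O(n^2/r)=O(1)$ to both $\mathbf E\Delta$ and $\mathbf E\Phi$. For $n>N^2$, every window has $\Delta=O(z\min\{2+n/r,2^q\})$. This is $O(n^\lambda)$ both for $n\le r$ and for $n>r$.

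Let $k=5(p+2)$. Within a piece, a nonzero context of length $k$ shows either an end of the long gap or $p$ consecutive short gaps. In both cases it determines its position in $o_\xi$. An inner window therefore has $e_k\le1+n/N$ and $V_k\le k\Delta$. This gives $\mathbf E\Phi=\tilde O(n^\lambda+\sqrt n)$ for $n\le N^2$.

For $n>N^2$, use order $4N$. An inner context of this length determines $\xi$ and the next symbol. Each piece met thus costs $O(N)$, so $\Phi=O(N+n/r)$. Order $|G|$ gives $\Phi=O(|G|)=O(N2^qr)$. The smaller of these bounds is $O(n^{1/2+\epsilon})$, since $N2^q=r^{o(1)}$.

Finally, an inner window of length $4N$ contains two full copies of $o_\xi$. Hence it has $V_k\ge z$ and determines $\xi$. The probability of its value is at most $2^{1-q}+4N/r\le2^{2-q}$. $\Box$

## 5 Determining the range of the exponents

We first collect the patterns in one statement. To each exponent we attach a *witness*, a quantity that bounds the corresponding code length from below by the results of Section 2. For a value $w$ of the window, an order $k\ge3$ and a time $\tau$, the witnesses are as follows.

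| Exponent | Witness |
|---|---|
| $\beta$ | $-\log\Pr(W=w)$ |
| $\lambda$ | $V_k(w)/k$ |
| $\gamma$ | $\min\{e_k(w_1^\tau),\,V_k(w)-V_k(w_1^\tau)-k\}$ |
| $\rho$ | $\min\{e_k(w),V_k(w)\}$ |

**Lemma 6.** *Let $(\beta,\lambda,\gamma,\rho)$ satisfy (2), let $\nu$ be one of its four coordinates, and let $\epsilon>0$. For arbitrarily large $n_0$ there is a pattern $G$ of density at most $n_0^{-3}$ with the following properties.*

*(i) For all $n\ge n_0$, the entropy of $W$ and the expectations of $\Delta(W)$, $\Psi(W)$, $\Phi(W)$ are at most $n^{\beta+\epsilon}$, $n^{\lambda+\epsilon}$, $n^{\gamma+\epsilon}$, $n^{\rho+\epsilon}$, respectively.*

*(ii) For some $n\in[n_0,2|G|]$, with probability at least $1-\epsilon$, a witness for $\nu$ is at least $n^{\nu-\epsilon}$.*

**Proof:** The set (2) is convex with nonempty interior. Since $\epsilon$ is arbitrary, we may assume that all its inequalities are strict. For $\beta$ and $\lambda$, take the message pattern. For $\gamma$, take the forcing pattern with $\kappa=2\gamma-1$. For $\rho$, take the catch-up pattern with $\kappa=2\rho-1$.

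In the last two cases $0<\kappa<\lambda$, and the entropy of $W$ is at most $\log|G|=O(\log N)$. Also $\mathbf E\Psi\le\mathbf E\Phi=\tilde O(n^{(1+\kappa)/2}\log n)$ for $n\ge2$, by Lemma 1(iii). The remaining bounds are in Lemmas 4 and 5.

Put $n_0=\lceil N^c\rceil$ with a small fixed $c>0$. For large $N$, the density is at most $n_0^{-3}$, and all logarithmic factors are absorbed by $n^\epsilon$ for $n\ge n_0$. $\Box$

**Theorem 3.** *A quadruple $(\beta,\lambda,\gamma,\rho)$ is attained by an aperiodic ergodic source of zero entropy rate if and only if it satisfies (2). The source can be chosen to use two symbols, and so that the same four numbers are the almost sure values of $\operatorname{hilb}H^P(X_1^n)$ for $P=Q,Z,S,R$.*

**Proof:** Necessity follows from Theorems 1 and 2. We prove sufficiency.

*The source.* Put $L_1=1$. Given $L_i$, apply Lemma 6 with $\epsilon=1/i$, letting $\nu$ run cyclically through the four coordinates. Choose a pattern $G_i$ with threshold $n_i\ge L_i^i$, and put $L_{i+1}=L_i|G_i|$.

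Draw uniform residues $\phi_i$ modulo $L_i$ with $\phi_{i+1}\equiv\phi_i\pmod{L_i}$. A position $t$ has *level $i$* if $t\equiv\phi_i\pmod{L_i}$. Between consecutive positions of level $i+1$, there are $|G_i|-1$ positions of level $i$. Fill them with the first $|G_i|-1$ symbols of $G_i$. Almost surely every position gets filled. The resulting process is a factor of an odometer, so it is stationary and ergodic and has zero entropy rate.

The symbols of level $i$ spell copies of $G_i$, possibly with the last symbol changed to $1$. Among these symbols, $110$ occurs only at the starts of the copies. By induction, any substring of length $3L_i$ determines which of its positions have level $i$. A period would have to be a multiple of every $L_i$, so the source is aperiodic.

*Passing between levels.* Fix $i$ and write $L=L_i$. Let $x=X_1^{Ln}$, and let $w$ be the string of its $n$ symbols of level $i$. The other symbols depend only on the phase modulo $L$. For $k\ge3$, a substring of length $Lk$ is therefore equivalent to its phase together with a substring of $w$ of length $k$. Consequently,
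$$e_{Lk}(x_1^{L\tau})=e_k(w_1^\tau),\qquad L\bigl(V_k(w_1^\tau)-2\bigr)\le V_{Lk}(x_1^{L\tau})\le LV_k(w_1^\tau). \tag{6}$$
The term $-2$ allows for the first and last substrings of $w_1^\tau$, which need not appear in all $L$ phases.

Raising an order below $3$ to $3$ increases a stage cost of $w$ by at most a constant. So (6) gives $\Psi(x)=O(L\Psi(w))$ and $\Phi(x)=O(L\Phi(w))$. Counting phases also gives $\Delta(x)\le L\Delta(w)$. The entropy of $x$ exceeds that of $w$ by at most $\log L$.

Now let $n_i\le n\le|G_i|n_{i+1}$. The string $w$ equals a window $W$ of $G_i$ unless some position of level $i+1$ in $x$ carries a $1$. By the density bound for $G_{i+1}$,
$$Q(w\ne W)\le\frac{Ln}{L_{i+1}}\,n_{i+1}^{-3}\le n_{i+1}^{-2}. \tag{7}$$
We also have $Ln\le n_{i+1}^2$ and $L\le n^{1/i}$.

*Upper bounds.* By (7), the event $w\ne W$ adds $O(1)$ to the expectations of $\Delta$, $\Psi$, $\Phi$ and, by Fano's inequality, to the entropy. Lemma 6(i) thus bounds the entropy of $x$ and the expectations of $\Delta(x),\Psi(x),\Phi(x)$ by $O(n^{\nu+2/i})$, with $\nu=\beta,\lambda,\gamma,\rho$ respectively.

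The quantities $H^Q$, $\Delta$, $H^S$ and $H^R$ are nondecreasing in the length of the string. Every length in $[L_in_i,L_{i+1}n_{i+1}]$ can be rounded up to one of the lengths just considered. Hence the four exponents are at most the prescribed values. Markov's inequality and the Borel-Cantelli lemma along powers of two give the same bounds almost surely.

*Lower bounds.* Take $n$ from Lemma 6(ii) for $G_i$. With probability tending to one, $w=W$ and the witness is at least $n^{\nu-1/i}$. By (6), the witnesses for $\lambda,\gamma,\rho$ decrease by at most $2$ when we replace $(w,k,\tau)$ with $(x,Lk,L\tau)$.

For $\beta$, note that $x$ determines $w$, and that every value of $W$ has probability at least $1/|G_i|\ge n_{i+1}^{-2}$. By (7), $Q(x)\le2\Pr(W=w)$ whenever $w$ is such a value.

Since $Ln\le n^{1+1/i}$, Lemmas 1(iii) and 3 show that the relevant code length is at least $(Ln)^{\nu-o(1)}$ with probability tending to one. This happens along a subsequence for each coordinate $\nu$. It gives the lower bounds in expectation. It also gives them almost surely, because events whose probabilities tend to one occur infinitely often with probability one. $\Box$

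Without ergodicity, exponents $\gamma<1/2$ become possible. The tail bound of Theorem 2 then determines how far the mixture can fall behind.

**Theorem 4.** *A pair $(\gamma,\rho)$ is attained by a stationary source of zero entropy rate if and only if $0\le\gamma\le1$ and $\gamma\le\rho\le\varphi(\gamma)$, with $\varphi$ given by (3).*

**Proof:** For $\gamma\ge1/2$, necessity follows from Theorem 1, and sufficiency from Theorem 3 with $\lambda=\gamma$ and $\beta=0$. Let $\gamma<1/2$.

*Necessity.* Theorem 1 gives $\gamma\le\rho$. Fix $\theta\in(\gamma,1/2)$. Then $\mathbf E_Q\Delta(X_1^n)=O(n^\theta)$, and Theorem 2 applies.

Consider the event $N/2<T\le N$, where $N\le n$ is a power of two. It has probability $O(N^{\theta-1/2})$. On this event, $\Phi(X_1^n)\le2N+1$ and $\Delta(X_1^n)\le\Delta(X_1^{2N})$. By Lemma 1(iii) and the Cauchy-Schwarz inequality, its contribution to $\mathbf E_Q\Phi(X_1^n)$ is
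$$O\bigl(\min\{N^{\theta+1/2},\ n^{1/2}N^{\theta-1/4}\log n\}\bigr).$$
In the same way, the event $T>n/2$ contributes $O(n^{\theta+1/4}\log n)$.

Use the first term of the minimum for $N\le n^{2/3}$ and the second for $n^{2/3}<N\le n$. Summing over $N$ gives
$$\rho\le\max\{(1+2\theta)/3,\ \theta+1/4\}=\varphi(\theta).$$
Now let $\theta$ decrease to $\gamma$.

*Sufficiency.* Let $\gamma\le\rho\le\varphi(\gamma)$. We mix two families of periodic sources with uniform phases, and give the remaining mass to a constant sequence. The mixture has zero entropy rate. Expected code lengths are linear in the source, so each exponent is the larger of those contributed by the two families.

The $i$-th member of a family has parameter $N=N_i$ and weight $N^{-a-1/i}$, where $a\ge1/2-\gamma$. We take powers of four $N_i$ increasing so fast that $N_i^{-1/i}$ absorbs all powers of $\log N_i$ with a sum below $1/2$. All members will satisfy $\mathbf E\Psi=\tilde O(\min\{n,N\}^{1/2})$. Since
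$$N^{-a}\min\{n,N\}^{1/2}\le n^\gamma,$$
each family contributes a switch exponent of at most $\gamma$.

The first family has period $\langle g\rangle$ with $g=\sqrt N$, and $a=1/2-\gamma$. Orders $0$ and $g$ give $\Psi\le\Phi=O(\min\{n,N\}^{1/2})$. For $n=2N$ we have $e_{g-1}\ge g$, so $H^S\ge g-O(1)$ by Lemma 3(ii). Both exponents of this family thus equal $\gamma$.

If $\rho\le1/2$, the second family consists of dictionary patterns with $a=1-3\rho/2$. Here $a\ge1/2-\gamma$, because $\rho\le(1+2\gamma)/3$. We have
$$\min\{n/\sqrt N,\,N\}\le n^\rho N^a.$$
By Lemma 4(i), the mixture exponent of this family is at most $\rho$, and this value is reached at lengths $n=N^{3/2+o(1)}$.

If $\rho>1/2$, the second family consists of catch-up patterns with $\kappa=1/2$ and $a=3/4-\rho\ge1/2-\gamma$. At $n=2|G|$, Lemma 4(iv) gives the weighted cost $N^{3/4-a-o(1)}=n^{\rho-o(1)}$. The switch exponent of this family is at most $1/2-a=\rho-1/4$. By the necessity part, its mixture exponent is at most $\varphi(\rho-1/4)=\rho$.

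In both cases the whole source has exponents $(\gamma,\rho)$. $\Box$

## References

[1] W. Hilberg, "Der bekannte Grenzwert der redundanzfreien Information in Texten — eine Fehlinterpretation der Shannonschen Experimente?" *Frequenz*, vol. 44, pp. 243–248, 1990.

[2] Ł. Dębowski, "A preadapted universal switch distribution for testing Hilberg's conjecture," arXiv:1310.8511, 2013.

[3] T. van Erven, P. Grünwald, and S. de Rooij, "Catching up faster by switching sooner: A prequential solution to the AIC-BIC dilemma," arXiv:0807.1005, 2008.

[4] W. M. Koolen and S. de Rooij, "Universal codes from switching strategies," *IEEE Trans. Inform. Theory*, vol. 59, pp. 7168–7185, 2013.

[5] B. Ryabko, "Twice-universal coding," *Probl. Inform. Transm.*, vol. 20, pp. 173–177, 1984.

[6] Ł. Dębowski, "Hilberg exponents: New measures of long memory in the process," arXiv:1403.1757, 2014.

[7] Ł. Dębowski, "Is natural language a perigraphic process? The theorem about facts and words revisited," arXiv:1706.04432, 2017.

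[8] J. Ziv and A. Lempel, "A universal algorithm for sequential data compression," *IEEE Trans. Inform. Theory*, vol. 23, pp. 337–343, 1977.

[9] Ł. Dębowski, "On a class of Markov order estimators based on PPM and other universal codes," arXiv:2003.04754, 2020.

[10] S. Raskhodnikova, D. Ron, R. Rubinfeld, and A. Smith, "Sublinear algorithms for approximating string compressibility," arXiv:0706.1084, 2007.

[11] S. R. Kosaraju and G. Manzini, "Compression of low entropy strings with Lempel-Ziv algorithms," *SIAM J. Comput.*, vol. 29, pp. 893–911, 1999.

[12] L. Jordon and P. Moser, "A normal sequence compressed by PPM\* but not by Lempel-Ziv 78," arXiv:2009.04827, 2020.

[13] M. Morse and G. A. Hedlund, "Symbolic dynamics," *Amer. J. Math.*, vol. 60, pp. 815–866, 1938.

[14] I. Csiszár and P. C. Shields, "Redundancy rates for renewal and other processes," *IEEE Trans. Inform. Theory*, vol. 42, pp. 2065–2072, 1996.

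[15] A. Garivier, "Redundancy of the context-tree weighting method on renewal and Markov renewal processes," *IEEE Trans. Inform. Theory*, vol. 52, pp. 5579–5586, 2006.

[16] K. Jacobs and M. Keane, "0-1-sequences of Toeplitz type," *Z. Wahrsch. verw. Gebiete*, vol. 13, pp. 123–131, 1969.

[17] M. Charikar, E. Lehman, D. Liu, R. Panigrahy, M. Prabhakaran, A. Sahai, and A. Shelat, "The smallest grammar problem," *IEEE Trans. Inform. Theory*, vol. 51, pp. 2554–2576, 2005.
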